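# Many Instruments, Unpaired Data, and Two Different Populations: How Much Shift Can Causal Inference Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schur, Pfister, Ding, Mukherjee and Peters (2026) prove that a confounded causal effect can be estimated consistently from two unpaired samples whose sizes $n$ and $\tilde n$ are proportional to the number $m$ of instruments. They require the instrument–covariate covariance to agree across the samples, which generally fails when the instruments are distributed differently. We extend their theorem to an unknown shift in the instrument covariance, without any sparsity, and to sample sizes as small as $m^{1-o(1)}$. For well-conditioned instruments we then determine the minimax cost of a shift of size $\delta$. If $(n+\tilde n)/m$ has a limit above one, the rate is $m^{-1/2}$ for every $\delta$, even when each sample has fewer observations than instruments. If the limit is below one, the rate is $m^{-1/2}(1+\delta\sqrt m)^{1-\omega+o(1)}$ for an explicit $\omega\in(0,1)$. With at most $m^{1-\eta}$ observations, a fixed shift rules out uniform consistency.

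## 1 Introduction

### 1.1 A Motivating Example

**Two cohorts, one mechanism.** Consider a study in which $m$ genetic variants serve as instruments for the effect $\beta^*$ of exposures $X$ on an outcome $Y$. One cohort records the variants and the outcome of $n$ people. Another records the variants and the exposures of $\tilde n$ people. The variants act on the exposures through the same coefficients $\Pi$ in both cohorts. Recruitment differed, however, so the variants have covariance $\Sigma$ in the first cohort and $\tilde\Sigma$ in the second. The observable instrument–outcome and instrument–exposure covariances are then

$$s=\Sigma\Pi\beta^*,\qquad c=\tilde\Sigma\Pi. \tag{1.1}$$

**Matched versus shifted covariances.** The main theorem of Schur et al. (2026, Theorem 4.7) concerns the regime $n/m\to r$, $\tilde n/m\to\tilde r$ with $r,\tilde r\in(0,\infty)$. It assumes $\Sigma\Pi=\tilde\Sigma\Pi$ and shows that the estimator SplitUP consistently solves $s=c\beta^*$. This assumption is essential: if $\Sigma=(1-\delta)\tilde\Sigma$, then SplitUP converges to $(1-\delta)\beta^*$.

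With few instruments, the remedy is to replace covariances by regression coefficients. When $m>\max(n,\tilde n)$, both empirical covariance matrices are singular and that remedy is unavailable.

**Pooling the instruments.** We use a moment equation that involves only the inverse of a weighted average of $\Sigma$ and $\tilde\Sigma$. Both samples are informative about this matrix. The resulting estimator, ShiftUP, is consistent for all $r,\tilde r>0$. Its consistency theorem (Theorem 4.1) contains the setting of Schur et al. as a special case.

**The cost of a shift.** Table 1 summarizes our upper and lower bounds. The transition depends on the total sample size $N=n+\tilde n$. For example, two samples of size $0.6m$ give the parametric rate, although neither regression can be fitted by least squares. With two samples of size $0.4m$, no estimator keeps that rate once the shift is of larger order than $m^{-1/2}$.

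| Sample size | Minimax error when $\lVert\Sigma-\tilde\Sigma\rVert\le\delta$ |
|---|---|
| $r+\tilde r>1$ | $m^{-1/2}$ for every $\delta$ |
| $r+\tilde r<1$ | $m^{-1/2}(1+\delta\sqrt m)^{1-\omega+o(1)}$, with $\omega$ from (4.5) |
| $n\asymp\tilde n$ and $N\ge m^{1-o(1)}$ | tends to zero |
| $N\le m^{1-\eta}$, with $\eta,\delta>0$ fixed | bounded away from zero |

*Table 1: Results under Assumptions 1–3.*

### 1.2 Related work

**Two-sample IV with heterogeneous samples.** Angrist and Krueger (1992) and Inoue and Solon (2010) develop two-sample instrumental variable (IV) estimators. The model closest to ours is that of Zhao et al. (2019), who assume a common first stage and allow different instrument distributions. They point out the bias of covariance-based estimators. Their theory keeps $m$ fixed, and their estimators invert empirical covariance matrices.

**Two samples with many instruments.** Zhao et al. (2020), Ye et al. (2021) and Tse (2026) treat many or weak instruments in summary-data Mendelian randomization. They start from association estimates whose means are proportional. Schur et al. (2026) use individual-level data and remove measurement-error bias with cross-fold products, a device that we retain. These works do not cover (1.1), in which $s$ and $c$ need not be proportional.

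**Regression with an unknown covariance.** Kong and Valiant (2018) estimate explained variance by replacing an inverse covariance with a polynomial and estimating its monomials from distinct observations. They also give lower bounds for sublinear sample sizes. The polynomial step in our estimator is their idea. Their error bound has a factor $k^{O(k)}$ at degree $k$, so it cannot locate a transition in $N/m$. Chen et al. (2024) and Lu (2026) study functionals of regression coefficients under proportional asymptotics, including the case of unknown covariance.

These are one-sample problems. In our problem an unknown covariance is harmless by itself, since the rate is $m^{-1/2}$ whenever $\Sigma$ and $\tilde\Sigma$ commute (Proposition 4.4). The dependence on $\delta$ and the threshold for the pooled sample size are features of the two-sample problem.

**Tools.** Our moment equation uses the parallel sum of Anderson and Duffin (1969). Our pooling weight equalizes average leverage, in the spirit of Tyler (1987). Lemma A.3 is motivated by the intrinsic freeness principle of Bandeira et al. (2023).

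The duality between approximation and moment matching is standard in minimax theory (Cai and Low, 2011), and Polyanskiy et al. (2017) combine it with complex analysis. Harmonic measure is the classical way to quantify the instability of analytic continuation (Trefethen, 2020). The extremal functions in Lemma A.4 are of Zolotarev type (Akhiezer, 1990). We claim no novelty for that lemma and include its proof for completeness.

## 2 Unpaired Data From Two Populations

### 2.1 Setting and main assumptions

Let $I,\tilde I\in\mathbb R^m$, let $X,\tilde X\in\mathbb R^d$, and suppose that

$$Y=X^\top\beta^*+\varepsilon .$$

The error $\varepsilon$ may depend on $X$. We observe $n$ i.i.d. copies of $(I,Y)$ and, independently, $\tilde n$ i.i.d. copies of $(\tilde I,\tilde X)$. The dimension $d$ is fixed and $m\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, and set

$$s=\mathbb E[IY],\qquad c=\mathbb E[\tilde I\tilde X^\top].$$

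For centered variables these are covariances. Our instruments equal $\sqrt m$ times those of Schur et al.

To specify what the populations share, fix a known map $\Gamma$ from $\mathbb R^m$ to the positive semidefinite $m\times m$ matrices. Define the unknown matrices

$$\Sigma=\mathbb E\,\Gamma(I),\qquad\tilde\Sigma=\mathbb E\,\Gamma(\tilde I),\qquad\Delta=\Sigma-\tilde\Sigma .$$

**Assumption 1.**

(i) For some $\Pi\in\mathbb R^{m\times d}$, we have $\mathbb E[IX^\top]=\Sigma\Pi$ and $\mathbb E[\tilde I\tilde X^\top]=\tilde\Sigma\Pi$.

(ii) $\mathbb E[I\varepsilon]=0$.

This assumption gives (1.1). There are three natural choices of $\Gamma$.

- With $\Gamma(x)=\mathrm{Id}$, the instrument–covariate covariances agree. This is the assumption of Schur et al.
- With $\Gamma(x)=\operatorname{diag}(x_1^2,\dots,x_m^2)$, the marginal regression coefficients agree.
- With $\Gamma(x)=xx^\top$, the joint regression coefficients agree. This is our main case. It holds whenever the populations have the same linear first stage, regardless of their instrument distributions.

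The choice of $\Gamma$ is a modelling decision. The same observed distribution can satisfy Assumption 1 for different choices, with different values of $\beta^*$.

### 2.2 Environments with unequal frequencies

Suppose that environment $e\in[m]$ has probability $\pi_e$ in the first population and $\tilde\pi_e$ in the second, both at most $L/m$ for a constant $L$. Encode it as $\sqrt{m/L}$ times the $e$-th unit vector. If the covariates have the same mean $\mu_e$ in that environment in both populations, Assumption 1(i) holds with $\Gamma(x)=xx^\top$. The frequencies need not match.

## 3 Identifiability

For $w\in[0,1]$, let $S=S_w=w\Sigma+(1-w)\tilde\Sigma$, with pseudoinverse $S^+$. We measure instrument strength by

$$Q=\Pi^\top\Sigma S_{1/2}^+\tilde\Sigma\,\Pi .$$

For $\Gamma=\mathrm{Id}$ this is $c^\top c$, the matrix used by Schur et al. In Section 2.2 it is $\sum_e \frac{2\pi_e\tilde\pi_e}{\pi_e+\tilde\pi_e}\mu_e\mu_e^\top$, so only environments present in both populations contribute.

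**Proposition 3.1 (Pooled moment equation).** *Under Assumption 1, for every $w\in(0,1)$,*

$$\tilde\Sigma S^+s=\Sigma S^+c\,\beta^*. \tag{3.1}$$

*If $Q\succ0$, this equation with $w=1/2$ determines $\beta^*$.*

Proofs are collected in the appendices.

## 4 Estimation

### 4.1 Corrected Cross Moments

**A polynomial moment equation.** For a real polynomial $p$, define

$$a_p=s-w\Delta p(S)s,\qquad B_p=c+(1-w)\Delta p(S)c .$$

By (1.1), $s-c\beta^*=\Delta\Pi\beta^*$ and $ws+(1-w)c\beta^*=S\Pi\beta^*$. Therefore

$$a_p-B_p\beta^*=\Delta\{\mathrm{Id}-p(S)S\}\Pi\beta^*. \tag{4.1}$$

The choice $p=0$ gives the uncorrected moments. If $S$ is invertible, replacing $p(S)$ by $S^{-1}$ gives (3.1).

**The estimator.** Split the data into folds $0,\dots,K+1$, where $K\ge\deg p$. Each fold contains observations from both samples, and folds $1,\dots,K$ have equal sizes within each sample. Fold sizes are rounded down.

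Compute the empirical moments $\hat s,\hat c$ on fold $0$, the empirical version $\hat S_f$ of $S$ on each fold $f\in[K]$, and $\hat\Delta$ on fold $K+1$. Write $(K)_j=K(K-1)\cdots(K-j+1)$. Define $\hat P$ by replacing each monomial $S^j$, $j\geq1$, in $p(S)$ with

$$\frac1{(K)_j}\sum_{f_1,\dots,f_j\text{ distinct}}\hat S_{f_1}\cdots\hat S_{f_j}. \tag{4.2}$$

Then

$$\hat a=\hat s-w\hat\Delta\hat P\hat s,\qquad\hat B=\hat c+(1-w)\hat\Delta\hat P\hat c \tag{4.3}$$

are unbiased for $a_p$ and $B_p$. On a separate pilot part of the data, compute a second version $H$ of $\hat B$, with the same $w$ and possibly a different polynomial. The ShiftUP estimator is

$$\hat\beta=(H^\top\hat B)^{-1}H^\top\hat a, \tag{4.4}$$

set to zero if the inverse does not exist.

**Computation.** For a vector $y$ and a set $F\subseteq[K]$, let $y_F$ be the sum of $\hat S_{f_1}\cdots\hat S_{f_{|F|}}y$ over all orderings of $F$. Then $y_F=\sum_{f\in F}\hat S_fy_{F\setminus\{f\}}$. This recursion, familiar from color coding (Alon et al., 1995), evaluates $\hat Py$ with at most $K2^K$ matrix–vector products. We always take $K=O(\log N)$, so the running time is polynomial.

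### 4.2 Consistency

**Assumption 2.** For a constant $L\ge1$:

(i) $\|\beta^*\|$, $\|\operatorname{Var}(IY)\|$ and $\|\operatorname{Var}(\operatorname{vec}(\tilde I\tilde X^\top))\|$ are at most $L$.

(ii) $\Sigma,\tilde\Sigma\preceq\mathrm{Id}$, $\|\Pi\|\le L$ and $Q\succeq L^{-1}\mathrm{Id}$.

(iii) Both $\Xi=\Gamma(I)-\Sigma$ and $\Xi=\Gamma(\tilde I)-\tilde\Sigma$ satisfy $\|\mathbb E\,\Xi^2\|\le Lm$ and $\|\operatorname{Var}(\Xi W\Pi u)\|\le L$. Here $u$ is any unit vector and $W$ is any finite product of the factors $\Sigma,\tilde\Sigma$.

For $\Gamma(x)=xx^\top$, part (iii) holds with a suitable $L$ if the instruments have bounded fourth moments in every unit direction. It also holds in Section 2.2 if the $\mu_e$ are bounded. The matrices $\Sigma$ and $\tilde\Sigma$ may be singular and need not commute.

Let $p_k(x)=\sum_{j<k}(1-x)^j$, so that $1-xp_k(x)=(1-x)^k$.

**Theorem 4.1 (Consistency under shift).** *Suppose that Assumptions 1 and 2 hold, $n\asymp\tilde n$, and $N\ge m^{1-o(1)}$. Let $k\to\infty$ slowly enough that*

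$$k\log\{k(2+m/N)\}=o(\log N).$$

*Use half of each sample as the pilot part. In both parts take $w=1/2$, $p=p_k$, $K=k$ and folds of equal size. Then*

$$\|\hat\beta-\beta^*\|=O_p(k^{-1/2})=o_p(1).$$

For $\Gamma=\mathrm{Id}$ we have $\Xi=0$, $\Pi=c$ and $Q=c^\top c$. The hypotheses of Schur et al. (2026, Theorem 4.7) therefore imply ours for large $m$. In that case $\hat\Delta=0$, and (4.4) is a two-fold version of SplitUP whose numerator is also split.

### 4.3 Optimal Rates

**Assumption 3.** We have $\Gamma(x)=xx^\top$. For a constant $\kappa>1$ and a sequence $\delta=\delta_m\in[0,1]$:

(i) $\Sigma,\tilde\Sigma\succeq\kappa^{-1}\mathrm{Id}$ and $\|\Delta\|\le\delta$.

(ii) $\operatorname{Var}(J^\top MJ)\le L\|M\|_F^2$ for $J\in\{I,\tilde I\}$ and all real matrices $M$.

Part (ii) covers $I=\Sigma^{1/2}Z$ when $Z$ has independent standardized entries with bounded fourth moments.

Let $\mathcal P_m(\delta)$ be the class of models satisfying Assumptions 1–3 for fixed $d,L,\kappa$. Put $\lambda=1+\delta\sqrt m$. For $\rho\in(0,1]$ and $\ell=\rho(1-1/\kappa)$, define

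$$\omega(\rho,\kappa)=\frac{\psi(\rho)}{\psi(1)},\qquad\psi(\zeta)=\int_\ell^\zeta\frac{dt}{\sqrt{t(t-\ell)(1-\ell t)}} . \tag{4.5}$$

The function $\omega$ is continuous. It equals $1$ at $\rho=1$ and otherwise lies in $(0,1)$.

**Theorem 4.2 (Rates).** *Let $n/m\to r$ and $\tilde n/m\to\tilde r$, with $r,\tilde r\in(0,\infty)$. With the tuning in Appendix B.3, ShiftUP satisfies the following bounds uniformly over $\mathcal P_m(\delta)$.*

*(i) If $r+\tilde r>1$, then $\|\hat\beta-\beta^*\|=O_p(m^{-1/2})$.*

*(ii) If $r+\tilde r\le1$ and $\omega=\omega(\sqrt{r+\tilde r},\kappa)$, then for each prescribed $\eta>0$,*

$$\|\hat\beta-\beta^*\|=O_p\big(m^{-1/2}\lambda^{1-\omega+\eta}\big).$$

The tuning chooses $w$ from the data so that $w\operatorname{tr}(\Sigma S^{-1})/m\approx n/N$. The two samples then have the same average leverage. As a result, each additional noise factor in (4.2) contributes a variance factor of about $m/N$ after whitening by $S$. This explains the threshold $N=m$.

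The next theorem shows that the threshold, the exponent, and the sample size requirement in Theorem 4.1 are sharp.

**Theorem 4.3 (Lower bounds).** *Let $L$ exceed a constant depending only on $\kappa$ and $d$, and fix $\eta>0$. Then*

$$\liminf_{m\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_m(\delta)}P\big(\|\check\beta-\beta^*\|\ge t_m\big)\ge\tfrac12,$$

*where the infimum is over all estimators, in each of the following cases.*

*(i) $n/m\to r$, $\tilde n/m\to\tilde r$, $0<r+\tilde r<1$, $\lambda\to\infty$, and $t_m=m^{-1/2}\lambda^{1-\omega-\eta}$ with $\omega$ as in Theorem 4.2.*

*(ii) $N\le m^{1-\eta}$ with $\eta<1$, the shift bound $\delta>0$ is fixed, and $t_m$ is a sufficiently small positive constant.*

*Both statements hold already for Gaussian models in which $\Delta$ has rank at most two.*

The rate $m^{-1/2}$ cannot be improved either. Indeed, $\mathcal P_m(0)$ contains ordinary Gaussian regression on the first $d$ instruments. Thus, for $r+\tilde r\ne1$, the parametric rate is attainable if and only if $r+\tilde r>1$ or $\delta=O(m^{-1/2})$.

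As a numerical example, take $r=\tilde r=1/8$ and $\kappa=2$. Then $\omega\approx0.66$, and the optimal error under a fixed shift is about $m^{-0.33}$.

### 4.4 Commuting Covariances

The lower bounds rely on $\Sigma$ and $\tilde\Sigma$ having different eigenvectors. The next result covers, in particular, the environments of Section 2.2, which fall outside Assumption 3.

**Proposition 4.4.** *Suppose that Assumptions 1 and 2 hold, $n\asymp\tilde n\asymp m$, and $\Sigma\tilde\Sigma=\tilde\Sigma\Sigma$. Then $\beta^*$ can be estimated with error $O_p(m^{-1/2})$ without knowing the common eigenbasis.*

**Remark 4.5 (What remains open).** We do not determine the factor $\lambda^{o(1)}$, or whether $m^{-1/2}$ is attained exactly at $r+\tilde r=1$. The tuning in Theorem 4.2 uses $\kappa$ and $L$, and in part (ii) also $\delta$. The results are asymptotic, and the constants have not been optimized.

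## Appendix A. Auxiliary Results

Constants $C$ may depend on fixed model and tuning constants. They do not depend on $m$, on $\delta$, or on the distribution within the model.

### A.1 Cross Moments

**Lemma A.1.** *Let $H$ be independent of $(\hat a,\hat B)$. Suppose that $\beta^*$, $\mathbb EH$, $\mathbb E\hat B$ and $(\mathbb EH^\top\mathbb E\hat B)^{-1}$ have bounded norms. Let $v_0$ bound $\|\operatorname{Var}(\cdot)\|$ for the columns of $H$, and let $v$ do so for $\hat a$ and the columns of $\hat B$. Put $b=\|\mathbb E(\hat a-\hat B\beta^*)\|$. If $v_0\to0$ and $v(1+mv_0)\to0$, then (4.4) satisfies*

$$\|\hat\beta-\beta^*\|=O_p\big(b+\sqrt{v(1+mv_0)}\big).$$

*Proof.* For independent random vectors $y,z$,

$$\operatorname{Var}(y^\top z)=\mathbb Ey^\top\operatorname{Var}(z)\,\mathbb Ey+\mathbb Ez^\top\operatorname{Var}(y)\,\mathbb Ez+\operatorname{tr}\{\operatorname{Var}(y)\operatorname{Var}(z)\}.$$

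The entries of $H^\top\hat B$ therefore have variance $O(v+v_0+mvv_0)=o(1)$, so its inverse is $O_p(1)$. The entries of $H^\top(\hat a-\hat B\beta^*)$ have mean $O(b)$ and variance $O(v+v_0b^2+mvv_0)$. Multiplying the two bounds proves the claim. ∎

**Lemma A.2.** *Suppose that Assumptions 1 and 2 hold. Let $y_0$ be $\hat s$ or a column of $\hat c$. Let each of $\hat M_1,\dots,\hat M_j$ be an empirical version of $\Sigma$ or $\tilde\Sigma$. If these quantities use disjoint sets of at least $n_0$ observations each, then*

$$\|\operatorname{Var}(\hat M_j\cdots\hat M_1y_0)\|\le L^3n_0^{-1}(2+Lm/n_0)^j .$$

*Under Assumption 3, the same bound holds for any deterministic unit vector $y_0$.*

*Proof.* Put $y_i=\hat M_iy_{i-1}$ and $v_i=\|\operatorname{Var}(y_i)\|$. Conditioning on $y_{i-1}$ gives

$$\operatorname{Var}(y_i)=\mathbb E\hat M_i\operatorname{Var}(y_{i-1})\,\mathbb E\hat M_i+\frac1{n_i}\Big\{\operatorname{Var}(\Xi\,\mathbb Ey_{i-1})+\mathbb E[\Xi\operatorname{Var}(y_{i-1})\Xi]\Big\},$$

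where $n_i\ge n_0$ is the number of observations in $\hat M_i$. The mean $\mathbb Ey_{i-1}$ has the form $W\Pi u$ with $\|u\|\le L$. Hence

$$v_i\le(1+Lm/n_0)v_{i-1}+L^3/n_0 .$$

Since $v_0\le L/n_0$, induction proves the bound. For the last statement, Assumption 3(ii) gives $\|\operatorname{Var}(\Xi y)\|\le L\|y\|^2$ for every fixed $y$, so the same recursion applies. ∎

### A.2 Averaging Over All Orderings

**Lemma A.3.** *Let $A_1,\dots,A_K$ be i.i.d. centered complex $D\times D$ random matrices. Suppose that, for some $\Lambda\ge1$ and all complex matrices $M$,*

$$\mathbb EA_1^*A_1\preceq\mathrm{Id},\qquad\mathbb E|\operatorname{tr}(A_1M)|^2\le\frac\Lambda D\|M\|_F^2 .$$

*If $1\le j\le K$ and $2\Lambda^2(j+2)^3\le D^{1/6}$, then for all unit vectors $u,v\in\mathbb C^D$,*

$$\mathbb E\Big|\frac1{(K)_j}\sum_{f_1,\dots,f_j\text{ distinct}}u^\top A_{f_1}\cdots A_{f_j}v\Big|^2\le\frac{7\Lambda^{12}(j+2)^{18}}{D\,(K)_j}.$$

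*Proof.* Terms with different index sets are orthogonal. The left side thus equals $(K)_j^{-1}\sum_\pi Z_\pi$, where $\pi$ ranges over the permutations of $[j]$ and

$$Z_\pi=\mathbb E\big[u^\top A_1\cdots A_jv\ \overline{u^\top A_{\pi(1)}\cdots A_{\pi(j)}v}\big].$$

*Step 1: tensor norms.* Let $P$ be a nonempty product of distinct $A_f$, and let $P'$ be a product of the same factors in any order. Apply the second hypothesis to the leftmost factor and the first hypothesis to the others. This gives $\mathbb E|\operatorname{tr}(PM)|^2\le(\Lambda/D)\|M\|_F^2$, and likewise for $P'$.

By Cauchy–Schwarz, the tensor $T_{i_1i_2i_3i_4}=\mathbb E[P_{i_1i_2}\overline{P'_{i_3i_4}}]$ has operator norm at most $\Lambda/D$ as a matrix with rows $(i_1,i_2)$ and columns $(i_3,i_4)$. Its Frobenius norm is therefore at most $\Lambda$. So is the operator norm of every flattening, that is, every arrangement of its indices into rows and columns.

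A flattening that separates one index from the other three has norm at most $\Lambda/\sqrt D$. Indeed, for a unit vector $y$,

$$\sum_{i=1}^D\|(y\otimes e_i)^\top T\|^2\le D(\Lambda/D)^2,$$

and the other three indices are treated in the same way.

*Step 2: a graph.* Form a multigraph from the paths $1,\dots,j$ and $\pi(1),\dots,\pi(j)$. Attach four distinct leaves at their ends, carrying $u,v,\bar u,\bar v$. Place the tensor $\mathbb E[A_1\otimes\bar A_1]$ at each vertex of $[j]$. Then $Z_\pi$ is obtained by summing over one index for each edge.

Call a vertex of $[j]$ *regular* if it has the same two neighbors on both paths, and *singular* otherwise. Let $b$ be the number of singular vertices. Vertices $1$ and $j$ are singular, so there are at most $b-1$ maximal runs of regular vertices. Each run is a subpath of both paths, and contracting it produces one tensor of the type in Step 1. After these contractions there are $h\le2b$ vertices of degree four, and no loops.

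*Step 3: two bounds.* First write $Z_\pi$ as a bilinear form in the tensor product of the $h$ matrices $T$. Each of its two arguments is a tensor product of two unit vectors and $h-1$ identity matrices, and so has norm $D^{(h-1)/2}$. Hence

$$|Z_\pi|\le(\Lambda/D)^hD^{h-1}\le\Lambda^{2b}/D .$$

Next, order all vertices. View each tensor as a linear map from its edges to earlier vertices to its edges to later vertices. Then $Z_\pi$ is a composition of these maps, tensored with identities. It is bounded by the product of their operator norms.

A singular vertex has either four single edges to distinct neighbors, or one double edge and two single edges to distinct neighbors. The contractions preserve this, because regular vertices have only double edges. In a uniformly random order, the number of its edges to earlier vertices is odd with probability $2/5$ or $1/3$, respectively. Some order therefore gives at least $b/3$ vertices a one-versus-three flattening. By Step 1,

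$$|Z_\pi|\le\Lambda^{2b}D^{-b/6}.$$

*Step 4: summation.* The permutation is determined by its singular vertices together with their predecessors and successors on the second path. At most $(j+2)^{3b}$ permutations thus have $b$ singular vertices. With $x=\Lambda^2(j+2)^3\le D^{1/6}/2$,

$$\sum_\pi|Z_\pi|\le\sum_{b=1}^6\frac{x^b}D+\sum_{b\ge7}(xD^{-1/6})^b\le\frac{7x^6}D. \qquad∎$$

### A.3 Approximating the Inverse

**Lemma A.4.** *Fix $\rho\in(0,1)$ and $\kappa>1$, and let $\omega=\omega(\rho,\kappa)$.*

*(i) For every $\lambda\ge1$ there is a real polynomial $p$ of degree at most $C\log\lambda$ with*

$$\max_{x\in[1/\kappa,1]}|1-xp(x)|\le C\lambda^{-\omega},\qquad\max_{|z-1|=1/\rho}|p(z)|\le C\lambda^{1-\omega}\log\lambda .$$

*(ii) Let $k\ge1$, and let $\alpha>0$ satisfy $3\alpha^{1-\omega}<1$. There are $\mu_1,\dots,\mu_{k+2}\in[0,1-1/\kappa]$ and real weights $\nu_i$ such that*

$$\sum_i|\nu_i|\le1,\qquad\max_{0\le j<k}\rho^j\Big|\sum_i\nu_i\mu_i^j\Big|\le\alpha,\qquad\sum_i\frac{\nu_i}{1-\mu_i}\ge\frac{\rho\alpha^\omega}3 .$$

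*Proof.* By the Schwarz–Christoffel formula, $\psi$ maps the upper half-plane conformally onto a rectangle. Its corners are $\psi(\ell)=0$, $\psi(1/\ell)>0$, $\psi(\infty)$ and $\psi(0)=\mathrm ih$, where $h>0$.

The inversion $\zeta\mapsto1/\bar\zeta$ exchanges $\ell$ with $1/\ell$ and $0$ with $\infty$. It therefore corresponds to reflection in the vertical midline of the rectangle. So $\psi$ maps the upper half of the unit disc onto $(0,\psi(1))\times(0,h)$. The intervals $[-1,0]$, $[0,\ell]$ and $[\ell,1]$ map to the top, left and bottom sides.

By reflection, $\operatorname{Re}\psi/\psi(1)$ extends harmonically to the unit disc minus $[0,\ell]$. It equals $0$ on the slit, $1$ on the circle, and $\omega$ at $\rho$. The maximum principle for $\log|g|$ then gives, for every polynomial $g$,

$$|g(\rho)|\le\Big(\max_{[0,\ell]}|g|\Big)^{1-\omega}\Big(\max_{|\zeta|=1}|g|\Big)^\omega. \tag{A.1}$$

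(i) For bounded $\lambda$, take $p=0$. Otherwise, let $t$ be the smallest multiple of $\pi/h$ with $t\psi(1)\ge\log\lambda$. The function $T=\cosh(t\psi)$ is real on $(-1,1)$, so it extends analytically to the unit disc. It satisfies $|T|\le1$ on $[0,\ell]$, $|T|\le C\lambda$ in the disc, and $T(\rho)\ge\lambda^\omega/2$.

Its Taylor coefficients are real and bounded by $C\lambda$. Let $T_k$ be its Taylor polynomial of degree $k=\lceil\log\lambda/\log(1/\rho)\rceil$. Then $|T_k-T|\le C$ for $|\zeta|\le\rho$, and $|T_k|\le Ck\lambda$ on the unit circle. For large $\lambda$ we have $T_k(\rho)\ge\lambda^\omega/4$, and the polynomial

$$p(x)=\frac1x\Big\{1-\frac{T_k(\rho(1-x))}{T_k(\rho)}\Big\}$$

has the required properties.

(ii) On the real continuous functions on $[0,\ell]$, define the seminorm

$$\mathcal N(f)=\inf_{\deg q<k}\Big\{\max_{[0,\ell]}|f-q|+\alpha\sum_j|q_j|\Big\},\qquad q(\zeta)=\sum_jq_j\zeta^j .$$

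Take $f(\zeta)=1/(\rho-\zeta)$, and let $t$ be the expression in braces for any given $q$. Applying (A.1) to $g=1-(\rho-\zeta)q$ gives

$$1\le t^{1-\omega}(1+2t/\alpha)^\omega .$$

The condition on $\alpha$ excludes $t\le\alpha$. Hence $1\le3t\alpha^{-\omega}$, and $\mathcal N(f)\ge\alpha^\omega/3$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ whose integral is dominated by $\mathcal N$ and satisfies $\int f\,d\nu=\mathcal N(f)$. It has total variation at most one, and $|\int\zeta^jd\nu|\le\alpha$ for $j<k$.

The vector of these $k+1$ integrals lies in the convex hull of the compact set $\{\pm(1,\zeta,\dots,\zeta^{k-1},f(\zeta)):\zeta\in[0,\ell]\}$. By Carathéodory's theorem, we may replace $\nu$ by a measure with at most $k+2$ atoms. Substituting $\zeta=\rho\mu$ finishes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

The range of $\tilde\Sigma$ is contained in that of $S$. Therefore

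$$w\Sigma S^+\tilde\Sigma=\tilde\Sigma-(1-w)\tilde\Sigma S^+\tilde\Sigma. \tag{B.1}$$

The right side is symmetric, so $\Sigma S^+\tilde\Sigma=\tilde\Sigma S^+\Sigma$. Multiplication by $\Pi\beta^*$ gives (3.1). If $Q=\Pi^\top\Sigma S_{1/2}^+c$ is invertible, then $\Sigma S_{1/2}^+c$ has rank $d$. ∎

### B.2 Proof of Theorem 4.1

We verify the hypotheses of Lemma A.1.

*Bias.* Both $\Sigma^2$ and $\tilde\Sigma^2$ are at most $2S$, and $\max_{[0,1]}x(1-x)^{2k}\le1/(2k)$. Hence

$$\|\Sigma(\mathrm{Id}-S)^k\|\le k^{-1/2},\qquad\|\tilde\Sigma(\mathrm{Id}-S)^k\|\le k^{-1/2}. \tag{B.2}$$

By (4.1), $b\le2L^2k^{-1/2}$.

*Relevance.* Since $\Delta/2=S-\tilde\Sigma$,

$$\mathbb EH=\mathbb E\hat B=B_{p_k}=\big\{2\tilde\Sigma-\tilde\Sigma p_k(S)\tilde\Sigma-(\mathrm{Id}-S)^k\tilde\Sigma\big\}\Pi .$$

We have $0\le p_k(x)\le1/x$ on $(0,1]$ and $\tilde\Sigma\preceq2S$. It follows that

$$0\preceq\tilde\Sigma p_k(S)\tilde\Sigma\preceq\tilde\Sigma S^+\tilde\Sigma\preceq2\tilde\Sigma .$$

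Thus $\|B_{p_k}\|\le3L$. By (B.1) and (B.2), every unit vector $u$ satisfies

$$L\|B_{p_k}u\|\ge u^\top\Pi^\top B_{p_k}u\ge u^\top Qu-L^2k^{-1/2}.$$

So the smallest singular value of $B_{p_k}$ is bounded away from zero for large $k$.

*Variance.* The absolute monomial coefficients of $p_k$ sum to at most $2^k$. Each column in (4.3) is therefore a linear combination, with total absolute weight at most $1+2^{k+1}$, of products covered by Lemma A.2 with at most $k$ matrices. The folds contain $n_0\asymp N/k$ observations from each sample. Since $\|\operatorname{Var}(\cdot)\|^{1/2}$ is a seminorm, we may take

$$v=v_0=N^{-1}\{Ck(2+m/N)\}^{k+1}=N^{-1+o(1)}.$$

As $m\le N^{1+o(1)}$, we also have $v(1+mv_0)\le N^{-1+o(1)}=o(1/k)$. Lemma A.1 now gives the theorem. ∎

### B.3 Proof of Theorem 4.2

For $R>1-1/\kappa$, define

$$g(R)=\max_{t\in[1/\kappa,1]}\frac t{R-1+t}.$$

This function is continuous, and $g(R)=1/R$ for $R\ge1$.

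**Lemma B.1.** *Fix $R>1-1/\kappa$ with $g(R)^2<r+\tilde r$. Let $p$ be a real polynomial of degree $O(\log m)$, and put*

$$e_1=\max_{x\in[1/\kappa,1]}|1-xp(x)|,\qquad e_2=\max_{|z-1|=R}|p(z)| .$$

*If $\delta e_1\to0$ and $e_2=o(\sqrt m)$, then ShiftUP can be tuned so that, uniformly over $\mathcal P_m(\delta)$,*

$$\|\hat\beta-\beta^*\|=O_p\big(\delta e_1+(1+e_2)/\sqrt m\big).$$

*Proof.* Write $g=g(R)$ and $\tau=r/(r+\tilde r)$. Fix $\gamma\in(0,1/4)$ and $\vartheta\in(0,1)$ such that

$$\frac{g^2(1+\gamma)}{(1-4\gamma)(r+\tilde r)}<(1-\gamma)\vartheta. \tag{B.3}$$

Reserve a fraction $\gamma$ of each sample for each of four purposes: choosing $w$, the pilot part, fold $0$, and fold $K+1$. Divide the rest into $K=\lceil(1+\deg p)/\gamma\rceil$ equal folds, taking $\deg0=0$. The pilot uses $p_{k_0}$ and $k_0+2$ equal folds, where $k_0$ is a sufficiently large constant.

*Step 1: the weight.* Let

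$$\phi(w)=\frac wm\operatorname{tr}(\Sigma S_w^{-1}).$$

Then $\phi(0)=0$, $\phi(1)=1$, and $|\phi'|\le\kappa+\kappa^2$.

Split the data reserved for $w$ into $k_0+1$ equal folds. Compute $\hat\Sigma$ on one of them, and the estimate $\hat P_w$ of $p_{k_0}(S_w)$ on the others. Put $\hat\phi(w)=w\operatorname{tr}(\hat\Sigma\hat P_w)/m$. Its bias is at most $\kappa(1-1/\kappa)^{k_0}$. By Lemma A.2, each diagonal entry of $\hat\Sigma\hat P_w$ has variance $O(1/m)$, and hence so does $\hat\phi(w)$.

Choose $w\in\{0,1/k_0,\dots,1\}$ to minimize $|\hat\phi(w)-\tau|$. If $k_0$ is large enough, then with probability tending to one,

$$\phi(w)\le(1+\gamma)\tau,\qquad1-\phi(w)\le(1+\gamma)(1-\tau). \tag{B.4}$$

We condition on such a value of $w$. The remaining data are independent of this choice.

*Step 2: the noise in one fold.* For $f\in[K]$, put $D_f=\hat S_f-S$ and $\mathcal E_f=S^{-1/2}D_fS^{-1/2}$. Write $x=S^{-1/2}I$ and $\Sigma'=\mathbb Exx^\top$, and define $\tilde\Sigma'$ analogously. For a unit vector $u$, Assumption 3(ii) and Cauchy–Schwarz give

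$$u^\top\mathbb E(xx^\top-\Sigma')^2u\le\mathbb E\big[\|x\|^2(u^\top x)^2\big]\le\operatorname{tr}(\Sigma')\,u^\top\Sigma'u+L\kappa^2\sqrt m .$$

The same holds in the second population. The fold sizes are

$$n_0=(1-4\gamma+o(1))\frac{\tau N}K,\qquad\tilde n_0=(1-4\gamma+o(1))\frac{(1-\tau)N}K .$$

Using $w\Sigma'+(1-w)\tilde\Sigma'=\mathrm{Id}$ and (B.4), we obtain

$$\begin{aligned}\mathbb E\mathcal E_f^2&\preceq\frac{m\phi(w)}{n_0}\,w\Sigma'+\frac{m(1-\phi(w))}{\tilde n_0}(1-w)\tilde\Sigma'+\frac{CK}{\sqrt m}\mathrm{Id}\\&\preceq K\Big\{\frac{1+\gamma}{(1-4\gamma)(r+\tilde r)}+o(1)\Big\}\mathrm{Id}.\end{aligned} \tag{B.5}$$

Applying Assumption 3(ii) to real and imaginary parts also gives, for complex $M$,

$$\mathbb E|\operatorname{tr}(\mathcal E_fM)|^2\le\frac{CK}m\|M\|_F^2. \tag{B.6}$$

*Step 3: the noise in $\hat P$.* Let $G=G(z)=(z\,\mathrm{Id}-S)^{-1}$. Expanding $G$ at infinity shows that

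$$\frac1{2\pi\mathrm i}\oint z^l\,GD_{f_1}G\cdots D_{f_j}G\,dz=\sum_{l_0+\dots+l_j=l-j}S^{l_0}D_{f_1}S^{l_1}\cdots D_{f_j}S^{l_j}$$

for any circle enclosing the spectrum of $S$. Substituting $\hat S_f=S+D_f$ in (4.2) therefore yields

$$\hat P-p(S)=\sum_{j=1}^{\deg p}\frac1{2\pi\mathrm i}\oint_{|z-1|=R}p(z)\,\mathcal U_j(z)\,dz, \tag{B.7}$$

where $\mathcal U_j(z)$ is the average of $GD_{f_1}G\cdots D_{f_j}G$ over distinct $f_1,\dots,f_j$.

On this circle, $\|SG\|\le g$. Set $\sigma^2=(1-\gamma)\vartheta K$ and $A_f=\sigma^{-1}\mathcal E_fSG$. By (B.3), (B.5) and (B.6), Lemma A.3 applies for large $m$, with $D=m$, a constant $\Lambda$, and every $j\le\deg p=O(\log m)$. Moreover,

$$GD_{f_1}G\cdots D_{f_j}G=\sigma^jGS^{1/2}A_{f_1}\cdots A_{f_j}S^{-1/2},\qquad(K)_j\ge\{(1-\gamma)K\}^j .$$

Hence $\mathbb E|u^\top\mathcal U_j(z)u'|^2\le C\vartheta^j(j+2)^{18}/m$ for all unit vectors $u,u'$. The square roots of these bounds are summable in $j$. Minkowski's inequality in (B.7) gives

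$$\mathbb E\big(u^\top\{\hat P-p(S)\}u'\big)^2\le Ce_2^2/m. \tag{B.8}$$

*Step 4: conclusion.* Suppose that $\hat M$ is independent of $y$ and that $\operatorname{Var}(u^\top\hat Mu')\le\varsigma^2$ for all unit $u,u'$. Conditioning on $y$ gives

$$\|\operatorname{Var}(\hat My)\|\le\|\mathbb E\hat M\|^2\|\operatorname{Var}(y)\|+\varsigma^2\big(\|\mathbb Ey\|^2+m\|\operatorname{Var}(y)\|\big).$$

Apply this first to $\hat P$, using (B.8) and $\|p(S)\|\le e_2$. Then apply it to $\hat\Delta$, with $\varsigma^2=C/m$. In Lemma A.1 we may thus take $v=C(1+e_2)^2/m$. Lemma A.2 gives $v_0=C/m$, and (4.1) gives $b\le L^2\delta e_1$.

It remains to check the means. The matrix

$$\Sigma S^{-1}\tilde\Sigma=\{w\tilde\Sigma^{-1}+(1-w)\Sigma^{-1}\}^{-1}$$

has spectrum in $[1/\kappa,1]$ for every $w\in[0,1]$. In particular, $\Pi^\top\Pi\succeq Q$, and $B=\Sigma S^{-1}\tilde\Sigma\Pi$ has singular values in $[\kappa^{-1}L^{-1/2},L]$. Since $B=c+(1-w)\Delta S^{-1}c$,

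$$\|\mathbb E\hat B-B\|\le\kappa L\delta e_1\to0,\qquad\|\mathbb EH-B\|\le\kappa L(1-1/\kappa)^{k_0}.$$

For large $k_0$, the matrix $\mathbb EH^\top\mathbb E\hat B$ therefore has a bounded inverse. Lemma A.1 completes the proof. ∎

For part (i) of the theorem, continuity of $g$ and $g(1)=1$ allow us to choose $R<1$ with $g(R)^2<r+\tilde r$. Take $p=p_k$ with $k=\lceil\kappa\log m\rceil$. Then $e_1\le1/m$ and $e_2\le1/(1-R)$, so Lemma B.1 gives the rate $m^{-1/2}$.

For part (ii), choose $\rho<\sqrt{r+\tilde r}$ with $\omega'=\omega(\rho,\kappa)>\omega-\eta$. Take $R=1/\rho$ and the polynomial of Lemma A.4(i). Since $\delta\sqrt m\le\lambda\le2\sqrt m$ and $\omega'>0$, Lemma B.1 applies. It gives an error of order $m^{-1/2}\lambda^{1-\omega'}(1+\log\lambda)$, which proves the claim. ∎

### B.4 Proof of Theorem 4.3

We first bound how quickly the power of a rotation-invariant test can change. Invariance expresses its first derivative through higher derivatives, which are small because they can be averaged over many directions.

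Fix $\mathbf t,\mathbf t'\in\mathbb R^N$. Let $f:\mathbb R^{N\times m}\to[0,1]$ be measurable, with $f(\mathbf ZO)=f(\mathbf Z)$ for every orthogonal matrix $O$. For $\Psi\succ0$, define the smooth function

$$F(x,y,\Psi)=\mathbb Ef(\mathbf tx^\top+\mathbf t'y^\top+\mathbf E),$$

where the rows of $\mathbf E$ are independent $\mathcal N(0,\Psi)$ vectors.

**Lemma B.2.** *Let $V\subset\mathbb R^m$ be a subspace of codimension $M$. Let $A$ be symmetric, with range in $V$ and $0\preceq A\preceq(1-1/\kappa)\mathrm{Id}$. Suppose that $x,y,u\in V$ and $y^\top A^ju=0$ for all $j\ge0$. Let $1\le k<M$ satisfy $8(k+2)^3\le N^{1/6}$, and put $\varrho^2=(N+1)/(M-k)$. Then, at $\theta=(x,y,\mathrm{Id}-A)$,*

$$|DF(\theta)[(0,u,0)]|\le Ck^9\|\mathbf t'\|\Big(\frac{\|\mathbf t\|}{\sqrt N}\sum_{j=1}^k\varrho^j|x^\top A^{j-1}u|+\varrho^k\|u\|\Big).$$

*Proof.* Let $g_1,\dots,g_M$ be an orthonormal basis of $V^\perp$. Write $[v]_x=(v,0,0)$, $[v]_y=(0,v,0)$ and $v\odot v'=(0,0,vv'^\top+v'v^\top)$. Let $\mathbf h_j$ be the list of directions

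$$[g_1]_y,\quad g_1\odot g_2,\quad\dots,\quad g_{j-1}\odot g_j .$$

For $v\in V$ and $j\ge1$, define the following derivatives at $\theta$:

$$U_0(v)=DF\big[[v]_y\big],\qquad U_j(v)=D^{j+1}F[\mathbf h_j,g_j\odot v],\qquad W_j=D^{j+1}F\big[\mathbf h_j,[g_j]_x\big].$$

*Step 1: a recursion.* The function $F$ is invariant under the linear action $(x,y,\Psi)\mapsto(Ox,Oy,O\Psi O^\top)$. For skew-symmetric $J$, write $J\cdot(x,y,\Psi)=(Jx,Jy,J\Psi-\Psi J)$. Differentiating the invariance of $D^jF$ along $O=e^{tJ}$ gives

$$D^{j+1}F[h_1,\dots,h_j,J\cdot\theta]+\sum_{i=1}^jD^jF[h_1,\dots,J\cdot h_i,\dots,h_j]=0 .$$

Take the directions $\mathbf h_j$ and $J=vg_j^\top-g_jv^\top$, with $v\in V$ orthogonal to $y$. Then

$$J\cdot\theta=-(x^\top v)[g_j]_x+g_j\odot Av .$$

The action of $J$ annihilates every entry of $\mathbf h_j$ except the last. That entry becomes $[v]_y$ if $j=1$, and $g_{j-1}\odot v$ otherwise. Thus

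$$U_{j-1}(v)=(x^\top v)W_j-U_j(Av).$$

Applying this with $v=u,Au,\dots,A^{k-1}u$ yields

$$U_0(u)=\sum_{j=1}^k(-1)^{j-1}(x^\top A^{j-1}u)W_j+(-1)^kU_k(A^ku). \tag{B.9}$$

*Step 2: the higher derivatives.* Let $\varphi$ be the Gaussian density of the data matrix. Let $\nabla_v$ be the $N$-vector of derivatives in direction $v$, one for each row. On $\varphi$, the parameter directions $[v]_x$, $[v]_y$ and $v\odot v'$ act as $-\mathbf t^\top\nabla_v$, $-\mathbf t'^\top\nabla_v$ and $\nabla_v^\top\nabla_{v'}$, respectively.

Permuting the $g_i$ fixes $\theta$. So $W_j$ is unchanged when $g_1,\dots,g_j$ are replaced by any other ordered list of distinct basis vectors. Averaging over these lists gives $W_j=\int f\,q(\nabla_{g_1},\dots,\nabla_{g_M})\varphi$, where

$$q(\zeta_1,\dots,\zeta_M)=\frac1{(M)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\mathbf t'^\top(\zeta_{i_1}\zeta_{i_1}^\top)\cdots(\zeta_{i_j}\zeta_{i_j}^\top)\,\mathbf t .$$

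Center and whiten the rows. This leaves the directions $g_i$ unchanged and sends $v\in V$ to $(\mathrm{Id}-A)^{-1/2}v\in V$.

For a standard Gaussian density, the Hermite polynomials $\partial^{\mathbf a}\varphi/\varphi$ are orthogonal with squared norms $\mathbf a!$. The monomials $\zeta^{\mathbf a}$ in independent standard complex Gaussians have the same inner products. Cauchy–Schwarz therefore gives

$$|W_j|^2\le\mathbb E|q(\zeta_1,\dots,\zeta_M)|^2,$$

where the $\zeta_i\in\mathbb C^N$ are now independent standard complex Gaussian vectors.

The matrices $A_i=\zeta_i\zeta_i^\top/\sqrt{N+1}$ are centered. They satisfy $\mathbb EA_i^*A_i=\mathrm{Id}$ and $\mathbb E|\operatorname{tr}(A_iM')|^2\le2\|M'\|_F^2/N$. Lemma A.3, with $D=N$, $K=M$ and $\Lambda=2$, gives

$$|W_j|\le Ck^9\varrho^j\|\mathbf t\|\|\mathbf t'\|/\sqrt N .$$

The same argument applies to $U_k(v)$. Up to sign, the final vector $\mathbf t$ is replaced by $\|(\mathrm{Id}-A)^{-1/2}v\|\,\zeta_0$, where $\zeta_0$ is one further independent complex Gaussian vector. Conditioning on $\zeta_0$ and using $\mathbb E\|\zeta_0\|^2=N$ gives

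$$|U_k(v)|\le Ck^9\varrho^k\|\mathbf t'\|\|v\| .$$

Substituting both bounds into (B.9) proves the lemma. ∎

We now prove the theorem, first for $d=1$.

**Two models.** Fix $\kappa'\in[\sqrt\kappa,\kappa)$ and $\gamma\in(0,1/4]$ with $1+12\gamma^2\le\kappa/\kappa'$. Let $\mu_1,\dots,\mu_{k+2}\in[0,1-1/\kappa']$ and weights with $\sum_i|\nu_i|\le1$ be given. They are chosen at the end of the proof.

Take orthonormal vectors $e_0$ and $e_i,e_i'$ for $i\le k+2$, and let $V$ be their span. Let $A$ vanish on $V^\perp$, and set

$$Ae_0=(1-1/\kappa')e_0,\qquad Ae_i=\mu_ie_i,\qquad Ae_i'=\mu_ie_i' .$$

Put $\Psi=\mathrm{Id}-A$ and

$$x=\sqrt{\frac{1-1/\kappa'}8}\,e_0+\gamma\sum_i\sqrt{|\nu_i|}\,e_i,\qquad y=\gamma\delta\sum_i\operatorname{sign}(\nu_i)\sqrt{|\nu_i|}\,e_i .$$

Further, define

$$b_\pm=x\pm y,\qquad\Omega=\Psi+b_+b_+^\top+b_-b_-^\top,\qquad\chi=b_-^\top\Omega^{-1}b_+ .$$

For each observation, draw independent $\xi_1,\xi_2\sim\mathcal N(0,1)$ and $E\sim\mathcal N(0,\Psi)$. The model $P_+$ is given by

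$$\begin{aligned}Z&=b_+\xi_1+\sqrt2\,b_-\xi_2+E,&\qquad Y&=\xi_1+\chi\xi_2/\sqrt2,\\\tilde Z&=\sqrt2\,b_+\xi_1+b_-\xi_2+E,&\qquad\tilde X&=\xi_1/\sqrt2,\end{aligned}$$

with instruments $I=\sqrt{\kappa'/\kappa}\,Z$ and $\tilde I=\sqrt{\kappa'/\kappa}\,\tilde Z$. The model $P_-$ exchanges $b_+$ and $b_-$. This replaces $y$ by $-y$ and leaves $\Omega$ and $\chi$ unchanged.

**Membership in $\mathcal P_m(\delta)$.** Under $P_+$, the vectors $Z$ and $\tilde Z$ have covariances $\Omega+b_-b_-^\top$ and $\Omega+b_+b_+^\top$. Also $\mathbb E[ZY]=b_++\chi b_-$ and $\mathbb E[\tilde Z\tilde X]=b_+$. Set

$$\beta_\pm=1+b_\pm^\top\Omega^{-1}b_\pm .$$

Direct multiplication shows that the regression coefficient of $Y$ on $Z$ is $\Omega^{-1}b_+$, and that of $\tilde X$ on $\tilde Z$ is $\Omega^{-1}b_+/\beta_+$.

Let $\Pi=\sqrt{\kappa/\kappa'}\,\Omega^{-1}b_+/\beta_+$. Define the unobserved $X$ as $\Pi^\top I$ plus independent Gaussian noise with variance $\operatorname{Var}(\tilde X\mid\tilde I)$. Then $\varepsilon=Y-\beta_+X$ is uncorrelated with $I$, and hence independent of it. Assumption 1 holds with $\beta^*=\beta_+$. In the same way, $P_-$ has effect $\beta_-$.

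The covariances of $Z$ and $\tilde Z$ lie between $\Psi\succeq\mathrm{Id}/\kappa'$ and

$$\Psi+4xx^\top+4yy^\top\preceq\Psi+(1-1/\kappa')e_0e_0^\top+12\gamma^2\mathrm{Id}\preceq(\kappa/\kappa')\mathrm{Id}.$$

So $\Sigma$ and $\tilde\Sigma$ have spectra in $[1/\kappa,1]$. Their difference is $\mp2(\kappa'/\kappa)(xy^\top+yx^\top)$. It has rank at most two and norm at most $4\gamma\delta\le\delta$.

Finally, $(1-\kappa^{-1/2})/8\le\|b_\pm\|^2\le1$. Hence $\|\Pi\|$, $1/Q$, $\beta_\pm$ and $|\chi|$ are bounded in terms of $\kappa$. The remaining moment conditions follow from Gaussianity. Both models thus belong to $\mathcal P_m(\delta)$ for large $L$. So do the models obtained by applying a common rotation to $I$ and $\tilde I$, which leaves the causal effect unchanged.

**Separation.** Let $\Theta=(x,y)^\top\Psi^{-1}(x,y)\in\mathbb R^{2\times2}$. Since $\Omega=\Psi+2xx^\top+2yy^\top$, the Woodbury identity gives $(x,y)^\top\Omega^{-1}(x,y)=\Theta(\mathrm{Id}+2\Theta)^{-1}$. Consequently,

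$$|\beta_+-\beta_-|=4|x^\top\Omega^{-1}y|=\frac{4|\Theta_{12}|}{\det(\mathrm{Id}+2\Theta)}\ge\frac{4\gamma^2\delta}{(1+2\kappa)^2}\Big|\sum_i\frac{\nu_i}{1-\mu_i}\Big|. \tag{B.10}$$

**Indistinguishability.** Given an estimator, consider the indicator that it is closer to $\beta_-$ than to $\beta_+$. Average this indicator over a common Haar rotation of all instruments, and call the result $f$. Then

$$\sup_{P\in\mathcal P_m(\delta)}P\big(|\check\beta-\beta^*|\ge\tfrac12|\beta_+-\beta_-|\big)\ge\tfrac12\big(1-|\mathbb E_+f-\mathbb E_-f|\big). \tag{B.11}$$

Condition on the variables $\xi_1,\xi_2$ of all observations. This fixes every $Y$ and $\tilde X$, at the same values under both models. The stacked vectors $Z,\tilde Z$ form the matrix $\mathbf tx^\top\pm\mathbf t'y^\top+\mathbf E$. Here $\mathbf t,\mathbf t'$ are functions of the conditioning variables, with $\mathbb E\|\mathbf t\|^2=\mathbb E\|\mathbf t'\|^2=3N$.

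Define $y'$ like $y$, with $e_i'$ in place of $e_i$. Connect $y$ to $-y$ by the path $y_\sigma=y\cos\sigma+y'\sin\sigma$, $\sigma\in[0,\pi]$. Its derivative $\dot y_\sigma$ satisfies, for all $j\geq0$,

$$y_\sigma^\top A^j\dot y_\sigma=0,\qquad|x^\top A^j\dot y_\sigma|\le\delta\Big|\sum_i\nu_i\mu_i^j\Big|,\qquad\|\dot y_\sigma\|\le\delta .$$

Integrate the bound of Lemma B.2 along this path and average over the conditioning variables. With $\varrho^2=(N+1)/(m-3k-5)$, we obtain

$$|\mathbb E_+f-\mathbb E_-f|\le Ck^9\delta\sqrt N\Big(\sum_{j<k}\varrho^{j+1}\Big|\sum_i\nu_i\mu_i^j\Big|+\varrho^k\Big). \tag{B.12}$$

In both cases below, $k=O(\log N)$ and $N\to\infty$, so the size conditions of Lemma B.2 hold for large $m$.

**Part (i).** By continuity, choose $\rho\in(\sqrt{r+\tilde r},1)$, $\kappa'$ and $\eta'>0$ so that $\omega'=\omega(\rho,\kappa')$ satisfies $(1+\eta')\omega'<\omega+\eta$. Put

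$$\alpha=\lambda^{-1-\eta'},\qquad k=\lceil\log(1/\alpha)/\log(1/\rho)\rceil .$$

Take $\mu_i,\nu_i$ from Lemma A.4(ii), applied with $\rho$ and $\kappa'$. For large $m$ we have $\varrho\le\rho$, so (B.12) is at most $Ck^{10}\lambda\alpha\to0$. By (B.10), the separation is at least a constant multiple of

$$\delta\alpha^{\omega'}\asymp m^{-1/2}\lambda^{1-(1+\eta')\omega'} .$$

This is of larger order than $t_m$. Part (i) now follows from (B.11).

**Part (ii).** Additional observations can be ignored, so we may assume that $N=\lfloor m^{1-\eta}\rfloor$. Fix $\kappa'=\sqrt\kappa$, an integer $k>1/\eta$, and $k+1$ distinct points $\mu_i$. Let the $\nu_i$ be the weights of the $k$-th divided difference at these points, normalized so that $\sum_i|\nu_i|=1$. The unused weight $\nu_{k+2}$ is zero.

All moments of order below $k$ vanish. Thus (B.12) is $O(m^{1/2-\eta k/2})=o(1)$. The divided difference of $1/(1-\mu)$ equals $\prod_{i\le k+1}(1-\mu_i)^{-1}\ne0$, so the lower bound in (B.10) is a positive constant. Part (ii) follows from (B.11).

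**General $d$.** Carry out the construction with $m-d+1$ instruments. Append $d-1$ independent standard normal instruments, and use them also as additional covariates with zero effects. Their distribution is the same under both models, so we can condition on them along with $\xi_1,\xi_2$. The assumptions still hold for $L$ large in terms of $\kappa$ and $d$, and the rest of the argument is unchanged. ∎

### B.5 Proof of Proposition 4.4

Commutativity gives $\tilde\Sigma s=B\beta^*$, where $B=\Sigma c=\Sigma\tilde\Sigma\Pi$. Split both samples into four equal folds. On two of them, compute $\hat a=\hat{\tilde\Sigma}\hat s$ and $\hat B=\hat\Sigma\hat c$, taking $\hat\Sigma,\hat{\tilde\Sigma}$ from one fold and $\hat s,\hat c$ from the other. On the remaining two, compute an independent copy $H$ of $\hat B$.

In a common eigenbasis, the harmonic mean of two eigenvalues is at most their geometric mean. For every unit vector $u$, this and Cauchy–Schwarz give

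$$L^{-1}\le u^\top Qu\le\|\Pi u\|\,(u^\top\Pi^\top Bu)^{1/2}\le L^{3/2}\|Bu\|^{1/2}.$$

The singular values of $B$ therefore lie in $[L^{-5},L]$. Lemma A.2 gives $v,v_0=O(1/m)$, and Lemma A.1 applies with $b=0$. ∎
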